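# Lower Bounds on Weak Regret in Dueling Bandits with Changing Menus

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider recommendation from pairwise comparisons when only some of the $N$ items, called the menu, are available at each time. Weak regret counts the duels that omit the best item on the menu. For a constant menu and totally ordered items, Chen and Frazier bounded weak regret by $O(N\log N)$ at every horizon. We show that no nearly linear guarantee extends to changing menus. With menus of size $s$, the minimax weak regret is $sN$ up to a factor of $\log N$. This holds for $s$ up to order $N^{1/12}$ when menus are scheduled in advance, and up to order $N^{1/5}$ when they react to the algorithm. Weak regret can therefore be $\Omega(N^{6/5})$, although $O(N\log N)$ noisy comparisons would sort all the items. We also show that $O(N^{3/2}\log N)$ is always attainable under a total order, and that the minimax regret drops to $N\log^{2+o(1)}N$ when menus change slowly. If menus are only assumed to have Condorcet winners, it is $N^2$ up to a logarithm.

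## 1 Introduction

We consider a recommender that shows two items at a time, observes which one is preferred, and is penalized when neither is the user's favorite. This is the dueling bandit problem with weak regret. The items are called arms, and each comparison is a duel.

Chen and Frazier (2017) showed that their algorithm, Winner Stays, keeps expected cumulative weak regret bounded over an infinite horizon. Their bound is $O(N\log N)$ when the arms are totally ordered and $O(N^2)$ when there is only a Condorcet winner. Later work reduced both to the optimal $O(N)$.

These results assume that every arm is always available. The applications that motivate weak regret violate this assumption, since restaurants close and broadcasters go offline. We ask how far the guarantees extend when both arms must come from a changing menu, and regret is measured against the best arm on that menu.

Under a total order there is good reason to expect a nearly linear bound. The whole order can be learned from $O(N\log N)$ noisy comparisons. The main device of Winner Stays also remains available, because challenging a correct incumbent costs nothing.

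Our main contribution is a construction showing that this expectation is false. The table lists our bounds at a fixed noise level. All upper bounds hold over an infinite horizon.

| Preferences | Menus | Lower bound | Upper bound |
|---|---|---|---|
| Total order | scheduled, size $s\lesssim N^{1/12}$ | $sN$ | $sN\log N$ |
| Total order | reactive, size $s\lesssim N^{1/5}$ | $sN$ | $sN\log N$ |
| Total order | any size | $N^{13/12}$ scheduled, $N^{6/5}$ reactive | $N^{3/2}\log N$ |
| Total order | slowly changing, any size | $N(\log N/\log\log N)^2$ | $N\log^2N\log\log N$ |
| Condorcet winners | any size | $N^2$ | $N^2\log N$ |

The exponent in the third row remains undetermined.

Section 2 discusses earlier work and Section 3 states the model. Section 4 presents the construction and proves the two main lower bounds. Section 5 proves the corresponding upper bound. Section 6 treats slowly changing menus and the Condorcet winner setting. Lemmas are proved in the supplement.

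## 2 Related Work

Weak regret is due to Yue et al. (2012). For a constant menu with a Condorcet winner, Saad et al. (2024) proved matching bounds that are linear in $N$. Wang and Ding (2026) state these bounds for binary regret and give a linear-regret algorithm in the style of Winner Stays. Kolpaczki et al. (2022) study weak regret when the preferences change. To our knowledge, no superlinear lower bound on weak regret was known for fixed preferences.

Changing availability is studied under the name of sleeping bandits (Kleinberg et al., 2010). The closest work is Saha and Gaillard (2021), who introduced sleeping dueling bandits with a total order; see also Gaillard et al. (2023). They charge regret for both arms and obtain order $N^2\log T$ at horizon $T$ for fixed gaps. Their lower bound uses menus of two arms, on which weak regret can always be avoided.

We borrow several tools. Our grids are the standard extremal examples for point-line incidences. Ordering lines by slope, so that earlier lines do not constrain later ones, is an idea from distance preservers (Coppersmith and Elkin, 2006; Bodwin et al., 2023). Concealing reversed labels by lowering the noise elsewhere is familiar from learning with Massart noise (Diakonikolas and Kane, 2022). Our upper bounds use voting over orders (Goldman et al., 1993), multiplicative weights (Littlestone and Warmuth, 1994) and noisy sorting (Feige et al., 1994).

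## 3 Problem Formulation

There are $N$ arms. Arm $i$ beats arm $j$ with probability $p_{i,j}=1-p_{j,i}$, independently of the past. As in Chen and Frazier (2017), each pair of distinct arms has a *better* arm, which wins with probability at least $p>1/2$. We write $\Delta=2p-1$.

At time $t$ the algorithm sees a menu $S_t$ of at least two arms, pulls $i_t,j_t\in S_t$, and observes the winner. In the *total order setting*, the relation "better than" is transitive. In the *Condorcet winner setting*, we assume only that each menu contains an arm better than all its other arms. In both cases we call the best arm on the menu $w_t$. The cumulative weak regret is
$$R=\sum_{t\ge1}\mathbf 1\{w_t\notin\{i_t,j_t\}\}.$$

Menus are *scheduled* if they form a fixed sequence, unknown to the algorithm. They are *reactive* if $S_t$ may depend on the earlier duels. An instance consists of a fixed preference matrix together with such a sequence or rule. A *period* is a maximal run of equal menus.

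Our lower bounds draw an instance at random, from a distribution that the algorithm may know. Averaging then gives a single hard instance. Unused arms are ranked last, and the final menu is repeated forever. All unspecified constants are absolute.

## 4 Decoys and Lines

Each menu in our construction consists of a *decoy* and a *line* of $s$ other arms. Almost always, the decoy is best and the line is in a known order. Occasionally one arm of the line, the *needle*, beats the rest of the line and also a few of the decoys.

The algorithm can look for needles in two ways. Duels inside a line nearly always incur regret, and needles are too rare to justify this cost. Duels against the decoy are nearly free, but noise hides their evidence. As a result, a typical decoy can be responsible for order $s$ missed needles.

### 4.1 The Construction

The parameters are integers $s,D\ge8$, $h\le s$, $G$ and $n$, and a probability $\epsilon$. We set $\rho=8/(sD^2)$.

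A *grid* is a set of arms labeled by $\{1,\dots,s\}\times\{1,\dots,2sD\}$. Its lines are
$$\ell_{b,c}=\{(x,c+bx):1\le x\le s\},\qquad 1\le b\le D,\quad 1\le c\le sD.$$
The *normal order* of a line ranks arms with smaller $x$ higher. There are also $D$ pools of $n$ decoys each.

There are $G$ *epochs*, and each uses $2sD$ new grids. An epoch consists of *phases* $b=1,\dots,D$. Phase $b$ runs as follows.

1. Mark each decoy remaining in pool $b$ as *weak*, independently with probability $\epsilon$.
2. Visit the first $sD$ surviving grids of the epoch in turn. In each, visit $\ell_{b,1},\dots,\ell_{b,sD}$ in this order. A visit to a line $\ell$ is a *trial*.
   - The trial is *live* with probability $\rho$, independently. If it is live, a uniformly random arm of $\ell$ is its needle.
   - Offer the menu $\ell\cup\{a\}$ for each decoy $a$ of pool $b$ in turn.
   - After a live trial, discard the grid.
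3. End the phase after $h$ live trials, or when its grids are exhausted. Remove the weak decoys from the pool.

An epoch discards at most $sD$ grids, so enough grids always survive. The construction uses $4Gs^3D^2+Dn$ arms. Our first lemma shows that one total order supports all its menus.

**Lemma 1.** For every outcome of the random choices, there is a total order with the following properties on every offered menu $\ell\cup\{a\}$.

- The line is in normal order, except that the needle of a live trial is moved to its top.
- The decoy is better than every arm of the line, except that a weak decoy is worse than the needle of a live trial.

Moreover, given the earlier phases, a phase has $h$ live trials with probability at least $1-e^{-s}$.

**Example.** We illustrate with lines of three arms. Suppose $\ell_{2,1}=\{(1,3),(2,5),(3,7)\}$ is live with needle $(2,5)$. We rank its grid by $y-2x$, larger values first. This quantity is constant on the live line, so we may put the needle first within that line. The earlier line $\{(1,4),(2,5),(3,6)\}$ has values $2,1,0$ and stays in normal order. The weak decoys go just below the needle. They are then also below $(1,4)$, but they never meet it, because the grid is discarded before $\ell_{2,2}$ is offered.

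We call a duel *outer* if it includes the decoy, and *inner* otherwise. An inner duel that does not include the trial's needle always incurs regret.

### 4.2 Analysis with Scheduled Menus

Here every better arm wins with probability exactly $p\le3/4$. Each menu lasts $\tau$ duels, where $1\le\Delta^2\tau\le(\ln s)/23$. We take
$$D=s^2,\quad G=s^5,\quad n=s^{10},\quad \epsilon=\frac{1}{100s^5},\quad u=e^{11\Delta^2\tau},\quad h=\lfloor s/u\rfloor.$$
This uses $5s^{12}$ arms. For large $s$ we have $h\ge\sqrt s$. We also set
$$B=\left\lceil\frac{hs^5}{10^4\Delta^2}\right\rceil\le\frac{hs^5}{5000\Delta^2}.$$

Fix a phase and condition on everything before it. By Lemma 1, earlier duels do not depend on this phase's random choices. The *transcript* of the phase is its sequence of duels, stopped at the $B$th inner duel if there is one.

Let $P$ be the joint law of the transcript and of all the phase's live trials and needles. Let $P_0$ be the same law when outcomes are generated as if the decoy were always best and the line always in normal order. Under $P_0$, the duels of a trial say nothing about its needle. Hence the number $J$ of inner duels in the transcript that include their trial's needle satisfies
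$$E_0[J]\le B\cdot\frac{2\rho}{s}=\frac{16B}{s^6}.\tag{1}$$

**Lemma 2.** The total variation distance between $P$ and $P_0$ is at most $0.1$.

We can now state our first main result.

**Theorem 1.** Let $p\le3/4$, let $s$ be sufficiently large, and suppose $N\ge5s^{12}$ and $1\le\Delta^2\tau\le(\ln s)/23$. For every algorithm there is a total order instance, with scheduled menus of $s+1$ arms that each last at least $\tau$ duels, on which
$$E[R]=\Omega\!\left(e^{-11\Delta^2\tau}\,\frac{sN}{\Delta^2}\right).$$

*Proof.* Fix a phase. On average at most $Gn\epsilon=n/100$ decoys have left its pool. So with probability at least $0.98$ the pool has at least $n/2$ decoys. Condition on a history for which it does.

Let $\mathcal G$ be the event that all of the following hold:

1. the phase has $h$ live trials;
2. $J\le B/2$;
3. each decoy duels needles at most $h\tau/4$ times in the transcript.

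Under $P_0$, the first two conditions fail with probability $o(1)$ as $s\to\infty$, by Lemma 1 and (1). For the third, condition on the transcript and on which trials are live. Under $P_0$ the needles are then independent and uniform. In each live trial, the fraction of a decoy's $\tau$ duels spent on the needle lies in $[0,1]$ and has mean at most $1/s$. The sum $F$ of these fractions therefore has $E_0[e^F]\le(1+2/s)^h\le e^2$. So the third condition fails with probability at most $ne^{2-h/4}=o(1)$.

Lemma 2 gives $P(\mathcal G)\ge0.9-o(1)$. By a Chernoff bound, the number $W$ of weak decoys is at least $s^5/400$ with probability $1-o(1)$. Both events hold with probability at least $0.8$.

Suppose they hold. If the phase has at least $B$ inner duels, then at least $B/2$ of them incur regret. Otherwise the transcript covers the whole phase. There are then $Wh\tau$ duels in which a needle is best, and at most $Wh\tau/4+B/2$ of them include it. The regret is at least
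$$\tfrac34Wh\tau-B/2\ge B/2.$$

Each of the $GD=s^7$ phases thus has expected regret at least $B/4$, for a total of $\Omega(s^{12}h/\Delta^2)$. Running $\lfloor N/(5s^{12})\rfloor$ independent copies on disjoint arms gives $\Omega(Nh/\Delta^2)$. ∎

Taking $\tau=\lceil\Delta^{-2}\rceil$ gives $\Omega(sN/\Delta^2)$, which is $\Omega(N^{13/12}/\Delta^2)$ for the largest $s$. Taking the largest $\tau$ as well shows that regret is still $\Omega(N^{25/24}/\Delta^2)$ when every menu lasts a small constant times $(\log N)/\Delta^2$ duels.

### 4.3 Analysis with Reactive Menus

Reactive menus let us remove all evidence from the outer duels. We take any $p<1$, offer each menu for one duel, and set
$$D=h=s,\qquad G=1,\qquad n=s^4,\qquad\epsilon=1-p.$$
This uses $5s^5$ arms, and $\rho=8/s^3$.

The better arm wins with probability $p$, with one exception. Between a needle of phase $b$ and a decoy of pool $b$, the better arm wins with probability $1$. The matrix is still drawn before play begins. We add two reactive rules.

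- A trial ends as soon as an inner duel includes its needle, or it has had at least $s/4$ inner duels.
- After a live trial, every decoy that dueled the needle is *retired* from the pool.

An unretired decoy loses to a needle exactly when it is weak, which has probability $1-p$. It loses to any other arm of the line with the same probability.

**Lemma 3.** Condition on the past and the current menu. An inner duel has expected regret at least $1/2$. An outer duel has expected regret at least $(1-p)\rho/4$, and includes a needle with probability at most $2\rho/s$.

**Theorem 2.** Let $p<1$, let $s$ be sufficiently large, and suppose $N\ge5s^5$. For every algorithm there is a total order instance, with reactive menus of $s+1$ arms, on which $E[R]=\Omega((1-p)sN)$. In particular, the minimax weak regret is $\Omega((1-p)N^{6/5})$.

*Proof.* Let $X$ and $Y$ be the numbers of outer and inner duels in a phase, and let $Z$ be the number of decoys it retires. By Lemma 3, the phase has expected regret at least
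$$\frac{(1-p)\rho}{4}E[X]+\frac12E[Y],$$
and $E[Z]\le2\rho E[X]/s$.

A phase with fewer than $s$ live trials sweeps at least $s^2-s$ grids in full. So it can end within $s^4/32$ trials only if $s$ of them are live. By Markov's inequality, this has probability at most $1/4$.

Suppose the phase has at least $s^4/32$ trials, $Y\le s^5/512$ and $Z\le n/2$. At most $s+4Y/s$ trials are live or have at least $s/4$ inner duels. This leaves at least $s^4/64$ trials, each with at least $n/4$ outer duels. Hence $X\ge s^8/256$.

One of the events $\{Y>s^5/512\}$, $\{Z>n/2\}$ and $\{X\ge s^8/256\}$ therefore has probability at least $1/4$. The first gives $E[Y]=\Omega(s^5)$. Each of the others gives $\rho E[X]=\Omega(s^5)$. The $s$ phases thus have expected regret $\Omega((1-p)s^6)$, and $\lfloor N/(5s^5)\rfloor$ independent copies prove the theorem. ∎

## 5 An Upper Bound under a Total Order

We now show that Theorem 1 with $\tau=\lceil\Delta^{-2}\rceil$, and Theorem 2 with fixed $p$, are tight up to a factor of $\log N$ for their menu sizes. The algorithm uses $p$, and we do not claim that it is computationally efficient.

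Let $C_{i,j}$ be the number of wins of $i$ over $j$ so far, minus its number of losses to $j$. Set $H=5(\ln N)/\Delta$. Split the arms into $\lceil\sqrt N\rceil$ blocks of size at most $\lceil\sqrt N\rceil$.

Each of the $N!$ orders starts with weight $1$. After a duel between distinct arms, we multiply by $e^{-\Delta/2}$ the weight of every order that ranks the loser above the winner. Arm $i$ is *favored* over $j$ if the orders ranking $i$ above $j$ hold at least half the weight.

**Algorithm 1.** At time $t$, let $X=\{i\in S_t: C_{j,i}<H\text{ for all }j\in S_t\}$ be the set of *candidates*. Apply the first rule that fits.

1. If $|X|>\lceil\sqrt N\rceil$, pull two distinct candidates from the same block.
2. If $X$ is empty, pull a uniformly random pair from $S_t$.
3. If some candidate $a$ is favored over all other candidates, pull it. Draw its opponent uniformly from $X$ or uniformly from $S_t$, each with probability $1/2$.
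4. Otherwise, pull a uniformly random candidate and another candidate favored over it.

Let $\alpha_t$ be the fraction of the weight held by orders that misorder the pair pulled at time $t$.

**Lemma 4.** For any rule that selects the pairs, $E[\sum_t\alpha_t]\le4N(\ln N)/\Delta^2$.

**Theorem 3.** In the total order setting, with scheduled or reactive menus of at most $s$ arms, Algorithm 1 has
$$E[R]=O\!\left(\min\{s,\sqrt N\}\,\frac{N\log N}{\Delta^2}\right).$$

*Proof.* Call a duel *early* if the better arm's net lead before it is less than $H$. By the gambler's ruin bounds in Lemma 6 of the supplement, each pair has $O(\log N/\Delta^2)$ early duels in expectation. Rule 1 is used only when $s>\sqrt N$. It plays early duels on $O(N^{3/2})$ possible pairs, so its cost is within the bound.

Next consider the other times at which $w_t\in X$. If Rule 3 chooses $a=w_t$, there is no regret. Otherwise, with probability at least $1/(2|X|)$ we pull $w_t$ and an arm favored over it. Then $\alpha_t$ has conditional mean at least $1/(4|X|)$. By Lemma 4, the expected number of such times is at most $16\min\{s,\lceil\sqrt N\rceil\}N(\ln N)/\Delta^2$.

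Finally, $w_t\notin X$ requires the event $\mathcal F$ that some worse arm has led by $H$. Lemma 6 gives $P(\mathcal F)\le N^{-8}$. At such a time we play an early duel with probability at least $N^{-2}$. Under Rule 2 it is the duel between $w_t$ and an arm that leads it by $H$. Under Rule 3 it is $(a,w_t)$. Under Rule 4 every duel is early.

Let $V$ be the total number of early duels. By Lemma 6 and $\min\{x,y\}\le\sqrt{xy}$, the expected number of these remaining times is at most
$$N^2E[V\mathbf 1_{\mathcal F}]\le N^4\Big[\Big(\frac{2H}{\Delta}+1\Big)P(\mathcal F)+\sqrt{P(\mathcal F)}\sum_{k\ge0}e^{-k\Delta^2/16}\Big]=O(\Delta^{-2}).\qquad∎$$

## 6 Extensions

The two lower bounds in this section use the cost of finding one needle.

**Lemma 5.** Suppose a menu is in a known order, except that one of $m\ge8$ designated arms has been moved to the top. Suppose this arm is uniform given the past, and better arms win with probability $p$. If the menu lasts more than $m/(8\Delta^2)$ duels, its expected regret is at least $m/(32\Delta^2)$.

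### 6.1 Slowly Changing Menus

Long periods remove the polynomial cost. They do not restore the rate $N\log N$, even without noise.

**Theorem 4.** Let $N$ be sufficiently large, $p\in(1/2,1]$ and $\tau\ge1$. For every algorithm there is a total order instance, with scheduled menus that each last at least $\tau$ duels, on which
$$E[R]=\Omega\!\left(\frac{N}{\Delta^2}\Big(\frac{\log N}{\log\log N}\Big)^2\right).$$

*Proof.* Let $s$ be the largest even integer with $8s^2(2s+1)^{2s}\le N$, so that $s=\Theta(\log N/\log\log N)$. Put $K=2s+1$ and $Q=4\lfloor N/(8s^2)\rfloor\ge4K^{2s}$. Form $s$ groups of arms, and place $2s$ arms of each group at each point of $\mathbb Z_Q$. This uses $2s^2Q\in[N/2,N]$ arms.

The arms move during $s$ epochs of $s$ stages each. In epoch $e$, group $g$ has step $d_g=K^{g+s-e}$, and all arms begin *active*. In each stage we do the following for every $z\in\mathbb Z_Q$.

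1. From each group $g$, take the $s$ lowest-labeled active arms at $z+d_g$. Arrange them by label into $s$ sets, each with one arm from every group.
2. Draw a uniform permutation $\pi$. The needle of the $k$th set is its arm from group $\pi(k)$.
3. If $Q/4\le z<3Q/4$, offer the first $s/2$ sets as menus, each for at least $\max\{\tau,s/\Delta^2\}$ duels.

At the end of the stage the needles become inactive, and every other active arm of group $g$ moves by $-2d_g$. By induction, stage $i$ begins with $2s-i+1$ active and $i-1$ inactive arms of each group at each point. So the process is well defined. We rank arms by final position in $\{0,\dots,Q-1\}$, larger first, breaking ties by label.

In later epochs an arm of group $g$ moves a total distance less than $2s\,d_g/(K-1)=d_g$. Hence, in a menu offered at $z$, the needle ends in $(z,z+d_g]$, and any other arm ends in $(z-Kd_g,z-d_g]$, where $g$ is the arm's group. These intervals are disjoint and do not wrap around. The menu is therefore ordered by group, with the needle moved to the top.

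Earlier menus and their internal orders depend only on earlier needles. Given those, the current needle is uniform among more than $s/2$ arms. There are $s^3Q/4$ menus, so Lemma 5 gives
$$E[R]\ge\frac{s^3Q}{4}\cdot\frac{s}{64\Delta^2}\ge\frac{s^2N}{1024\Delta^2}.\qquad∎$$

The exponent $2$ on the logarithm is correct. We prove the following in the supplement.

**Theorem 5.** There is a constant $C_0$ with the following property. Suppose $N$ is sufficiently large, arms are totally ordered, menus are scheduled, and each period with menu $S$ lasts at least $C_0|S|(\log N)/\Delta^2$ duels. Then an algorithm that knows $p$ attains $E[R]=O(N\log^2N\log\log N/\Delta^2)$.

### 6.2 The Condorcet Winner Setting

With changing menus, the quadratic rate of Chen and Frazier cannot be improved.

**Theorem 6.** In the Condorcet winner setting with $N\ge128$, the minimax weak regret lies between $N^2/(1024\Delta^2)$ and $N^2(\ln N+6)/\Delta^2$, for both scheduled and reactive menus.

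*Proof.* For the lower bound, choose a prime $r$ with $N/16<r\le N/8$. Label $8r$ arms by $\{1,\dots,8\}\times\mathbb Z_r$. Any two of the $r^2$ menus $\{(x,c+bx):1\le x\le8\}$ share at most one arm. We may therefore give each menu its own order and an independent uniform needle. Offering each for long enough, Lemma 5 gives $E[R]\ge r^2/(4\Delta^2)$.

For the upper bound, pull the arm $i\in S_t$ that maximizes $\min_{j\in S_t\setminus\{i\}}C_{i,j}$, together with an arm $j$ attaining this minimum. Let $Z$ be the largest lead that a worse arm ever holds in any pair. If the duel incurs regret, then
$$-Z\le\min_{k\in S_t\setminus\{w_t\}}C_{w_t,k}\le C_{i,j}\le C_{i,w_t}\le Z.$$
By Lemma 6, duel number $k+1$ of a given pair thus incurs regret with probability at most $e^{-k\Delta^2/8}+P(Z\ge k\Delta/2)$. The same lemma gives $P(Z\ge x)\le N^2e^{-2\Delta x}$, so $E[Z]\le(2\ln N+1)/(2\Delta)$. Summing over $k\ge0$ gives at most $(2\ln N+11)/\Delta^2$ per pair. ∎

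## 7 Conclusion

We have studied how far the weak regret guarantees of Winner Stays extend when arms can be unavailable. Regret can still be bounded in time. Under a total order, however, it can be polynomially larger than the cost of sorting, and for polynomially small menus it is the product of the menu size and the number of arms, up to a logarithm. The exponent for unrestricted menus remains open. It lies in $[13/12,3/2]$ for scheduled menus and in $[6/5,3/2]$ for reactive menus.

# Supplementary Material

## A Gambler's Ruin Lemma

We imagine each pair's sequence of outcomes drawn in advance. The better arm's net lead is then a random walk, whatever the algorithm and the menus do. We use the following standard facts. The first two are gambler's ruin identities, and the third is Hoeffding's inequality.

**Lemma 6.** Let $X_k$ be a simple random walk from $0$ that steps up with a fixed probability of at least $p$.

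1. For $x>0$, it ever reaches $-x$ or below with probability at most $((1-p)/p)^x\le e^{-2\Delta x}$.
2. From any starting point, its expected number of visits to any level is at most $1/\Delta$.
3. $P(X_k\le k\Delta/2)\le e^{-k\Delta^2/8}$.

We also use that, for $\Delta\le1/2$, the divergence between Bernoulli laws with means $p$ and $1-p$ is
$$\Delta\ln\frac{1+\Delta}{1-\Delta}\le4\Delta^2.\tag{2}$$

## B Proof of Lemma 1

The *$b$-order* of a grid ranks arms by $y-bx$, larger first, and breaks ties by smaller $x$. On a line of slope $b'\le b$, this quantity equals $c-(b-b')x$. Every such line is therefore in normal order.

Give each grid that is never discarded its $D$-order. Give a grid discarded in phase $b$ its $b$-order, with the needle moved to the top of its line. That line consists of all arms with one value of $y-bx$, and any other line contains at most one of them. The move therefore changes the order of no other line. Only lines of slope at most $b$ were offered from this grid, so the first property holds.

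Cut each discarded grid just below its needle, into an upper and a lower part. The *block* of a phase lists, from best to worst:

1. the upper parts of the grids it discarded;
2. its weak decoys;
3. the lower parts of those grids.

Within an epoch, list the blocks of phases $1,\dots,D$ from best to worst, followed by the grids never discarded. Rank later epochs above earlier ones, and put the decoys that were never weak at the very top.

Consider a menu $\ell\cup\{a\}$ in phase $b$. If $a$ is not weak in this phase, it belongs to a later epoch or to the very top, so it is above all of $\ell$. Suppose $a$ is weak. If the grid of $\ell$ survives the phase, the whole grid lies below $a$. Otherwise, the intercept of $\ell$ is at most that of the grid's live line. Then all of $\ell$ lies in the lower part, except for the needle when $\ell$ is the live line. This proves the second property.

For the last claim, draw the coins for all $sD$ grids of the phase in advance. Each grid independently has a live line with probability $1-(1-\rho)^{sD}\ge1-e^{-8/D}\ge4/D$. The number of such grids is binomial with mean at least $4s$. By a Chernoff bound, it is below $s$ with probability at most $e^{-s}$. ∎

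## C Proof of Lemma 2

Let $\Lambda_{\rm in}$ be the likelihood ratio of the inner duels in the transcript. For a decoy $a$ and a line arm $k$, let $\Lambda_{a,k}$ be the likelihood ratio of their duels, for "$k$ is better" against "$a$ is better". Let $\Lambda_a$ be the product of $\Lambda_{a,k}$ over the needles $k$ of the phase.

The menus of the phase do not depend on which decoys are weak. Averaging over the marks therefore gives
$$\frac{dP}{dP_0}=\Lambda_{\rm in}\prod_a\bigl(1+\epsilon(\Lambda_a-1)\bigr).$$
We have $E_0[\Lambda_a]=1$, and $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$. With (1) and (2), this gives
$$\mathrm{KL}(P_0\,\|\,P)\le\frac{64\Delta^2B}{s^6}+\epsilon^2\sum_aE_0[\Lambda_a^2].\tag{3}$$

To bound $E_0[\Lambda_a^2]$, consider one menu $\ell\cup\{a\}$ and let $V=\sum_{k\in\ell}(\Lambda_{a,k}-1)^2$, which starts at $0$. Under $P_0$, a duel between $a$ and $k$ multiplies $\Lambda_{a,k}$ by a factor with mean $1$ and variance $\Delta^2/(p(1-p))\le16\Delta^2/3$. Since $\Lambda_{a,k}^2\le2(1+V)$, each duel multiplies $E_0[1+V]$ by at most $1+11\Delta^2$. At the end of the menu, conditionally on the history before it,
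$$E_0\Big[\frac1s\sum_{k\in\ell}\Lambda_{a,k}^2\Big]=1+\frac{E_0[V]}{s}\le1+\frac us.$$

Now condition on which trials are live. Under $P_0$, the needles are uniform and independent of each other and of the transcript. Averaging $\Lambda_a^2$ over them gives the product of $\frac1s\sum_{k\in\ell}\Lambda_{a,k}^2$ over at most $h$ live lines. Successive conditioning yields $E_0[\Lambda_a^2]\le(1+u/s)^h\le e$.

The right side of (3) is thus at most $64/5000+e/10^4<0.02$. Pinsker's inequality completes the proof. ∎

## D Proof of Lemma 3

Condition also on the identity of the current trial and on the needles of earlier trials. A decoy's mark affects the run only through a duel with a needle. The decoy now on the menu has had no such duel. It is therefore weak with probability $1-p$, independently of the past and of the current trial's needle.

It follows that a line arm beats the decoy with probability $1-p$, whether or not it is the needle. An inner duel that avoids the needle also has the same law in every case. So the only information about the current trial is that no arm used in its inner duels is a needle.

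At least $v\ge s/2$ arms of the line are unused in this sense. With $v$ denoting their exact number, each is the needle with conditional probability
$$\frac{\rho/s}{1-\rho+\rho v/s}\in\Big[\frac\rho s,\frac{2\rho}s\Big].$$
This bounds the probability that an outer duel includes the needle.

An outer duel incurs regret if the decoy is weak and an arm outside the duel is the needle. This has probability at least $(1-p)(v-1)\rho/s\ge(1-p)\rho/4$. An inner duel incurs regret if the decoy is not weak, which has probability $p\ge1/2$. ∎

## E Proof of Lemma 4

Let $\Phi$ be the logarithm of the ratio of the total weight to the weight of the true order. It is nonnegative and starts at $\ln N!\le N\ln N$.

Let $Y=1$ if the better arm wins the duel at time $t$, and $Y=-1$ otherwise. The duel changes $\Phi$ by
$$\ln\bigl(1-\alpha_t+\alpha_te^{-\Delta Y/2}\bigr)\le\alpha_t\bigl(e^{-\Delta Y/2}-1\bigr).$$
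Since $E[Y]\ge\Delta$ and $e^x\le1+x+x^2$ for $|x|\le1$, the expected change is at most $-\alpha_t\Delta^2/4$. Summing over $t$ proves the lemma. ∎

## F Proof of Lemma 5

Let $P_k$ be the law when arm $k$ is moved, and $P_0$ the law when no arm is moved. They differ only in duels where $k$ is the lower arm in the known order. Let $n_k$ count such duels among the first $t\le m/(8\Delta^2)$. Then $\sum_kn_k\le t$.

If $\Delta\le1/2$, then (2) and the inequalities of Pinsker and Jensen bound the average distance between $P_0$ and $P_k$ by $\sqrt{2\Delta^2t/m}\le1/2$. If $\Delta>1/2$, couple the two runs until the first such duel. This bounds the average distance by $t/m\le1/2$.

Under $P_0$, duel $t+1$ contains a uniformly chosen designated arm with probability at most $2/m$. So it contains the moved arm with probability at most $2/m+1/2\le3/4$. Summing over $0\le t\le m/(8\Delta^2)$ proves the lemma. ∎

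## G Proof of Theorem 5

Section G.1 defines the algorithm. It lists each menu so that a best arm far down the list yields a large amount of progress. Section G.2 bounds the total progress, and Section G.3 bounds regret by progress. We write $L=\lceil\log_2N\rceil$ and $c(m)=m+L$.

### G.1 The Algorithm

**Matches.** A *match* is a block of duels between two arms, decided by majority. Its length is the least odd integer that is at least $10/\Delta^2$, so the better arm wins with probability at least $0.99$. A match cut off by the end of a period is discarded. Since periods are fixed in advance, this does not bias the completed matches.

Feige et al. (1994) show that $m$ items can be sorted with error probability $\eta$ using $O(m\log(m/\eta))$ comparisons, when each errs independently with probability at most $0.01$. We sort with matches, and take $\eta=c(m)^{-4}$.

**Records and hypotheses.** A *record* is an ordered list of $m\ge2$ arms. It is *correct* if it agrees with the true order. Put
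$$\lambda_1=4,\qquad\lambda_{j+1}=\lfloor\lambda_j^{3/2}\rfloor,\qquad M_j=128L\lambda_{j+1}.$$
The *class* of a size $m$ is the least $j$ with $m<M_j$.

A class-$j$ *hypothesis* consists of a set $U$ of arms, an order on $U$, and a decision to trust or distrust each successive class-$j$ record. Its initial weight is its probability under the following prior:

- each arm is in $U$ independently with probability $16/\lambda_j^2$;
- the order on $U$ is uniform;
- each record is distrusted independently with probability $M_j^{-2}$.

A hypothesis *excludes* $k$ from a set $S$ if its order and its trusted records so far imply, by transitivity, that another arm of $S$ is above $k$. It *loses* on $(S,k)$ if it excludes $k$, or if it excludes fewer than $|S|/16$ arms of $S$. Every hypothesis loses for at least $1/16$ of the choices of $k$.

**Listing a menu.** At the start of a period with menu $S$, set $S^{|S|}=S$. For $m=|S|,\dots,2$, choose $b_m\in S^m$ so that the hypotheses losing on $(S^m,b_m)$ hold at least $1/16$ of the weight in the class of $m$. Set $S^{m-1}=S^m\setminus\{b_m\}$. The remaining arm $b_1$ is the first incumbent.

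**Playing a period.** A *challenge* is a sequence of matches between the incumbent and another arm. After each match, it fails if the incumbent is ahead within this challenge. Otherwise, it succeeds if the challenger leads by at least $L$ over all challenge matches ever played between the two arms.

In pass $r=1,2,\dots$, let $m=\min\{2^r,|S|\}$. The other arms of $S^m$ challenge the incumbent in turn. At the first success, we sort $S^m$, make its top arm the incumbent, and end the pass.

**Updating.** When the period ends, take its last completed sort, if any, and let $b_m$ be its top arm. If $m\ge2$, record the sorted order restricted to $S^m$. In the class $j$ of $m$, multiply by $\exp(-c(m)/(2M_j))$ the weight of each hypothesis that lost on $(S^m,b_m)$.

### G.2 Bound on the Total Size of the Records

**Lemma 7.** Let $A_j$ be the sum of $c(m)$ over the class-$j$ records so far, and let $e_j$ be the number of them that are incorrect. On every run,
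$$A_j=O\bigl(NL^2\lambda_j^{-1/2}+NL+e_jM_j\ln M_j\bigr).$$

*Proof.* Fix the run and drop the subscript $j$. Draw $U$ from the prior. Let $y_U$ be the hypothesis that orders $U$ truly and trusts exactly the correct records. All its relations are true, so it never excludes the top arm of a correct record.

We claim that $y_U$ loses on each correct record with probability at most $0.002$, apart from exceptional records whose values $c(m)$ sum to at most $64NL$. In class $1$, $U$ contains every arm and the claim is immediate. In the other classes, $m\ge128L\lambda$.

*Witnesses.* Build a binary tree of depth at most $L$ whose nodes are intervals of the true order. Let $b$ be an arm in an internal node $I$. If $b$ lies in the better child of $I$, its *witnesses* at $I$ are $b$ and the arms of that child that the earlier correct records imply are below $b$. If $b$ lies in the worse child, replace "below" by "above". Only records of this class are used.

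The *core* of a correct record is its set of arms that are maximal within it under the earlier correct records. Two cores share at most one arm. The pair $(b,I)$ has

- status $2$ if it has at least $\lambda^2/2$ witnesses;
- otherwise status $1$, if some earlier core contains $b$ and $\lambda$ of its witnesses;
- status $0$ in all other cases.

Statuses never decrease, and their sum is at most $2NL$.

Consider a new correct record of size $m$. If its core has fewer than $m/2$ arms, then $y_U$ excludes more than $m/2$ arms and does not lose. Otherwise, for each arm $b$ of the core, let $I(b)$ be the highest node containing $b$ at which its status is below $2$. If there is none, let $I(b)$ be the leaf $\{b\}$. Group the arms with internal $I(b)$ by that node and by the child containing them. Call a group *large* if it has at least $4\lambda$ arms.

*Case 1: large groups hold at least $m/4$ arms.* In a large group of size $g$, at least $g/2$ arms have the same status. Let $v_1,\dots,v_\lambda$ be those among them nearest the boundary between the two children. After the new record, every witness of each $v_i$ is also a witness of the other arms with this status. There are at least $g/2-\lambda\ge g/4$ of these arms.

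If the common status is $0$, they reach status at least $1$. If it is $1$, each $v_i$ has $\lambda$ witnesses in an earlier core containing it. These cores are distinct, because the $v_i$ were incomparable. Any two share at most one arm, so they supply at least $\lambda^2-\binom\lambda2\ge\lambda^2/2$ witnesses. The other arms then reach status $2$.

The sum of statuses thus rises by at least $m/16$. We declare these records exceptional. Since $c(m)\le2m$, their values $c(m)$ sum to at most $64NL$.

*Case 2: at least $m/4$ arms of the core lie outside large groups.* Call such an arm $b$ *covered* if, for another such arm $b'$, the interval $I(b')$ lies entirely above $I(b)$. The intervals of uncovered arms are nested, so they lie on one path of the tree. There are therefore at most $8\lambda L+1$ uncovered arms, and at least $m/8$ covered arms.

If $b'$ covers $b$, both have status $2$ at their lowest common ancestor. When $U$ meets both witness sets, $y_U$ excludes $b$. This fails with probability at most $2(1-16/\lambda^2)^{\lambda^2/2}\le2e^{-8}$. By Markov's inequality, $y_U$ excludes fewer than $m/16$ arms with probability at most $4e^{-8}<0.002$. This proves the claim.

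*Weights.* Let $\mathcal W$ be the total weight of the class. At each record, at least $1/16$ of it is multiplied by $e^{-x}$, where $x=c(m)/(2M)\le1$. Hence $\ln\mathcal W\le-A/(64M)$.

For a lower bound, keep only the hypotheses $y_U$ and apply Jensen's inequality over $U$. We have $E[\ln|U|!]\le16NL/\lambda^2$, and there are at most $A$ records. So
$$\ln\mathcal W\ge-\frac{16NL}{\lambda^2}-\frac{2A}{M^2}-e_j(2\ln M+1)-\frac{64NL+0.002A}{2M}.$$
Since $M\ge1024$, the two bounds give
$$\frac{A}{100}\le\frac{16NLM}{\lambda^2}+32NL+e_jM(2\ln M+1).$$
The lemma follows from $M\le128L\lambda^{3/2}$. ∎

### G.3 Completing the Proof

It suffices to treat finitely many finite periods, with a bound that does not depend on them. A *search match* is one played during a sort, or while the menu's best arm $w$ is not the incumbent. Only search matches incur regret. Let $Q$ be their expected number, and put $f(m)=c(m)\ln c(m)$.

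Call a completed challenge match *rare* if, just before or after it, the worse arm has an all-time lead of at least $L$. Lemma 6, applied to matches, bounds the expected number of rare matches by $O(N^2\,99^{-L})=O(N^{-4})$. A challenge against $w$ can succeed only through a rare match.

A challenge by a worse arm lasts at most two matches in expectation. By Lemma 6, a challenge by a better arm has $O(L)$ non-rare matches in expectation, and succeeds with probability at least $98/99$. A pass on $S^m$ therefore has $O(L+m\ln c(m))$ non-rare matches in expectation. If $w\in S^m$ is not the incumbent, the pass makes it the incumbent with probability at least $0.9$.

Suppose a period begins with $w=b_{m^*}$, where $m^*\ge2$, and imagine that it never ends. Summing over passes, the expected number of non-rare matches until $w$ becomes the incumbent is
$$O\bigl(L\log m^*+m^*\ln c(m^*)\bigr).$$
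This is both $O(f(m^*))$ and $O(|S|L)$. For large $C_0$, Markov's inequality gives the following with probability at least $1/2$: either the actual period contains a rare match, or it ends with a record of size $m^*$.

A period with $m^*=1$ has no search match before a rare one. Each rare match causes at most $O(NL^2)$ further search matches in expectation. Combining these facts,
$$Q=O\Big(1+E\sum_{\text{periods with }m^*\ge2}f(m^*)\Big)=O\Big(1+E\sum_jA_j\ln M_j\Big).$$

Since $\lambda_{j+1}\ge\lambda_j^{1.4}$, the classes that can occur satisfy $\sum_j\lambda_j^{-1/2}\ln M_j=O(\log L)$ and $\sum_j\ln M_j=O(L)$. Lemma 7 gives
$$Q=O\Big(NL^2\log L+E\sum_je_jM_j\ln^2M_j\Big).$$

An incorrect class-$j$ record comes from an incorrect sort, whose size $m$ is at least the record's size. We have $M_j\le1024\,c(m)^{3/2}$, and that sort errs with probability at most $c(m)^{-4}$. Each sort therefore contributes $O(L^{-2})$ in expectation to the last sum. There are no more sorts than search matches, so
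$$Q=O(NL^2\log L)+O(Q/L^2).$$
For large $N$ the last term can be absorbed. Each match has $O(\Delta^{-2})$ duels, and hence $E[R]=O(N\log^2N\log\log N/\Delta^2)$. ∎
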